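\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}

\title{An Ergodic Piecewise Deterministic Markov Process\\ via quarter-turn $(r,\theta)$ swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bouncy particle sampler and the $(r,\theta)$ swap of Terenin and Thorngren move in straight lines and apply a deterministic function to their velocity at each switch.
Both leave the target invariant, but without random resampling of the velocity they fail to converge even for a standard Gaussian.
In this work, we construct an explicit, invertible, deterministic transition function that needs no resampling.
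In every dimension $p\ge2$, the resulting process converges in total variation from almost every initial state, for every positive $C^2$ target density whose critical set has zero $(p-1)$-dimensional measure.
No tail, convexity, or nondegeneracy condition is required, and $C^2$ cannot be weakened to $C^{1,\alpha}$ for any $\alpha<1$.
On high-dimensional standard Gaussian targets, we show that the log density has a diffusion limit which is faster than that of forward event-chain Monte Carlo by a factor of $\pi^2/6$, at the same number of switches.
We extend the convergence theorem to subsampled gradients, and apply it to Bayesian logistic regression.
\end{abstract}

\noindent\textbf{Keywords:} Bayesian Statistics, Continuous-time MCMC, Diffusion Limit, Ergodicity, Piecewise Deterministic Markov Process

\section{Introduction}\label{sec:intro}

Posterior expectations are usually computed by averaging along the trajectory of a Markov process.
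For this to work, the process must leave the posterior invariant, and it must also converge to it.
For samplers based on \emph{piecewise deterministic Markov processes} (PDMPs) \cite{fearnhead}, the second requirement is a real constraint: they use so little randomness that they can have conserved quantities.

The standard remedy is \emph{refreshment}, which means redrawing the velocity at the times of an independent Poisson process.
The bouncy particle sampler \cite{peters,bouchard} relies on it.
Terenin and Thorngren \cite{terenin} replaced that sampler's reflection by a nonlinear function, which exchanges the speed $r$ with the angle $\theta$ between the velocity and the gradient.
Their main theorem states that the target remains invariant.
It does not address convergence, and their experiments use refreshment too.

In this work, we strengthen their theorem from invariance to convergence.
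As we show, this is impossible for their transition function, so we modify it in two ways.
In suitable coordinates their swap is a reflection of the unit square, and we replace it by a quarter turn.
We also let $r$ and $\theta$ drive a reflection of the remaining angles.
The switching times are then the only source of randomness, and the process converges for every positive $C^2$ density whose critical set is small, for instance countable.
To our knowledge, no deterministic transition function for this class of processes was previously known to do so.

Section~\ref{sec:pdmps} reviews earlier work.
Section~\ref{sec:plmps} constructs the process and proves the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:gauss} computes its speed on Gaussian targets, and Section~\ref{sec:logit} treats subsampling.
Section~\ref{sec:disc} describes what remains open.

\section{Piecewise Deterministic Markov Processes}\label{sec:pdmps}

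A PDMP \cite{davis} follows a deterministic flow, is interrupted at a state-dependent rate, and then jumps according to a transition distribution.
Samplers with straight-line flow have been made ergodic in three main ways.
\begin{enumerate}
\item[(1)] Refreshment. The bouncy particle sampler is ergodic when its refreshment rate is positive \cite{bouchard}, and geometrically ergodic under tail conditions \cite{deligiannidis,durmus}.
\item[(2)] Random Transitions. The generalized bouncy particle sampler of Wu and Robert \cite{wu} and the forward event-chain method of Michel, Durmus, and S\'en\'ecal \cite{michel} redraw part of the velocity at switches. For the former, \cite{wu} gives uniqueness of the invariant distribution under a geometric assumption on the target.
\item[(3)] Competing Clocks. The zig-zag process \cite{zigzag} has one switching rate per coordinate, so the coordinate that flips is random. Bierkens, Roberts, and Zitt \cite{brz} prove that it converges from every state when the negative log density is $C^3$, has a nondegenerate local minimum, and grows fast enough.
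\end{enumerate}
The process of Section~\ref{sec:plmps} uses none of these devices.

Efficiency in high dimension is often compared through the diffusion limit of the log density under a standard Gaussian target.
Bierkens, Kamatani, and Roberts \cite{bkr} found this limit for the bouncy particle sampler.
Shiba and Kamatani \cite{shiba} found it for the forward event-chain method, and showed that it is about $1.73$ times as fast as the bouncy particle sampler's at the best refreshment rate.
Their result is our benchmark in Section~\ref{sec:gauss}.

\section{Piecewise Linear Markov Processes}\label{sec:plmps}

We work with the class of processes defined in \cite{terenin}.
Throughout, $p\ge2$, the target is a probability density $\pi(x)\propto e^{-U(x)}$ on $\R^p$ with $U$ at least $C^1$, and $\pi(x,v)=\pi(x)\pi(v)$ with $\pi(v)$ standard Gaussian.
We write $z=(x,v)$ for a state.
The null sets of $\pi$ are those of Lebesgue measure.

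\begin{definition}\label{def:plmp}
A \emph{Piecewise Linear Markov Process} is a PDMP which leaves $\pi(x,v)$ invariant and has the following components.
\begin{enumerate}
\item Deterministic Dynamics: the flow $\varphi_t(x,v)=(x+tv,v)$ of the field $\Phi(x,v)=(v,0)$.
\item Switching Rate: $\lambda(x,v)=\max\{0,v\cdot\nabla U(x)\}$.
\item Transition Function: a measurable map $F(x,v)=(x,F_x(v))$ with each $F_x$ invertible.
\end{enumerate}
We denote its transition kernel by $P_t$, and call the motion between two switches a \emph{flight}.
\end{definition}

Where $\nabla U(x)\ne0$, put $n=\nabla U(x)/\|\nabla U(x)\|$.
A velocity that is not a multiple of $n$ can be written uniquely as
\begin{equation}
v=r(\cos\theta\,n+\sin\theta\,\omega),\qquad r>0,\quad 0<\theta<\pi,\quad \|\omega\|=1,\quad \omega\perp n .
\end{equation}
Call it \emph{uphill} if $\theta<\pi/2$ and \emph{downhill} if $\theta>\pi/2$.
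Let $G$ be the CDF of the $\chi_{p+1}$ distribution, whose density is proportional to $r^pe^{-r^2/2}$, and set
\begin{equation}
a=G(r),\qquad b=\sin^{p-1}\theta .
\end{equation}
The uphill velocities and the downhill velocities are each parametrized by $(a,b)\in(0,1)^2$ and $\omega$.
We write $\dif\omega$ for the uniform measure on the unit sphere of $n^\perp$.

The next lemma is the known balance condition \cite{fearnhead,michel,terenin} in these coordinates.
We include a proof because speeds are unbounded and nothing is assumed about the tails, so explosion must be ruled out.

\begin{lemma}\label{lem:inv}
Suppose that, whenever $\nabla U(x)\neq0$, the map $F_x$ carries the measure $\dif a\dif b\dif\omega$ on uphill velocities to the same measure on downhill velocities.
Then the process started from $\pi$ is nonexplosive and stationary.
Given a null set of states, it almost surely never switches from a state in that set.
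\end{lemma}

\begin{proof}
On either half-space, with the same constants,
\[
|v\cdot n|\,\pi(v)\dif v\;\propto\; r^pe^{-r^2/2}\dif r\;|\cos\theta|\sin^{p-2}\theta\dif\theta\dif\omega\;\propto\;\dif a\dif b\dif\omega .
\]
Hence $F$ carries $\lambda\pi$ to $\lambda^-\pi$, where $\lambda^-(x,v)=\lambda(x,-v)$.
Put $e_s(z)=\exp\{-\int_0^s\lambda(\varphi_{-u}z)\dif u\}$.
Since $\lambda-\lambda^-=v\cdot\nabla U$, the derivative in $s$ of $e_s(z)\pi(\varphi_{-s}z)$ is $-e_s(z)(\lambda^-\pi)(\varphi_{-s}z)$.
Therefore
\begin{equation}\label{eq:duhamel}
e_t(z)\pi(\varphi_{-t}z)+\int_0^te_s(z)\,(\lambda^-\pi)(\varphi_{-s}z)\dif s=\pi(z).
\end{equation}
Start the process $z_t$ from $\pi$, and let $\rho^k_t$ be the law of $z_t$ restricted to the event of fewer than $k$ switches by time $t$, so that $\rho_t^0=0$.
Suppose $\rho^k_t\le\pi$ for all $t$.
Decomposing according to the last switch bounds the density of $\rho^{k+1}_t$ by the left side of \eqref{eq:duhamel}.
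By induction, the law of $z_t$ restricted to $\{t<\zeta\}$ is at most $\pi$, where $\zeta$ is the explosion time.

It follows that the expected distance traveled before $t\wedge\zeta$ is at most $t\int\|v\|\dif\pi$, and that the expected number of switches from a set $A$ before $t\wedge\zeta$ is at most $t\int_A\lambda\dif\pi$.
So, almost surely, the position stays bounded up to $t\wedge\zeta$, and only finitely many of these switches have positions in any given ball.
Thus $\zeta>t$ almost surely.
The law of $z_t$ is then a probability measure bounded by $\pi$, so it equals $\pi$.
Taking $A$ null gives the last claim.
\end{proof}

The bouncy particle sampler keeps $(a,b,\omega)$ fixed.
The differential equation in the main theorem of \cite{terenin} integrates to $\sin^{p-1}\theta'=G(r)$, so their transition function is
\[
(a,b,\omega)\mapsto(b,a,\omega).
\]
Which choices in Lemma~\ref{lem:inv} give a process that converges?
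We first record three obstructions.
The swap of \cite{terenin} falls under the second, and under the first as well when $p\ge3$.

\begin{proposition}\label{prop:obstruct}
Let $F$ be as in Lemma~\ref{lem:inv}.
In each of the following cases, $P_t(z,\cdot)$ is singular with respect to $\pi$ for almost every $z$ and all $t$.
\begin{enumerate}
\item[(i)] The target is standard Gaussian, $p\ge3$, and $F_x(v)$ lies in the span of $v$ and $\nabla U(x)$.
\item[(ii)] The target is standard Gaussian, and on uphill velocities $(a',b')=(g^{-1}(b),g(a))$ for a homeomorphism $g$ of $(0,1)$, with $\omega'$ arbitrary.
\item[(iii)] $F_x$ depends on $x$ only through $\nabla U(x)$, and $U=U_\alpha$. Here $\alpha\in(0,1)$ is arbitrary, and $U_\alpha$ is a convex, locally $C^{1,\alpha}$ function with one critical point, which does not depend on $F$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), the position never leaves the span of $x_0$ and $v_0$.

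In (ii), let $h=\|x\|\sin\theta$ be the distance from the origin to the line of flight.
The quantity $h^{p-1}g(a)=\|x\|^{p-1}b\,g(a)$ is constant during flights.
It is unchanged at switches because $b'g(a')=g(a)\,b$, and its level sets are null.

For (iii), let $\psi$ be the Cantor function of the symmetric self-similar Cantor set of dimension $\alpha$ in $[0,1]$, extended by $\psi(s+1)=\psi(s)+1$.
It is nondecreasing, locally $\alpha$-H\"older, and zero only at $0$.
Take $U_\alpha(x)=\sum_i\int_0^{x_i}\psi(s)\dif s$.
Outside a null set, $\nabla U_\alpha$ takes countably many values.
By Lemma~\ref{lem:inv}, from almost every $z$ the velocity stays in a countable set determined by $v_0$.
\end{proof}

So $\omega$ has to move, and the functions $r'(\theta)$ and $\theta'(r)$ must not be inverse to each other.
This suggests the following construction.

\begin{definition}\label{def:F}
The \emph{quarter-turn swap} sends uphill velocities to downhill ones and conversely, by
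\begin{equation}\label{eq:F}
(a',b')=\begin{cases}(b,\,1-a)&\text{if $v$ is uphill,}\\ (1-b,\,a)&\text{if $v$ is downhill,}\end{cases}
\qquad\qquad \omega'=R\,\omega .
\end{equation}
To define $R$, let $\nu_j$ be the square root of the $j$th prime, and put
\[
\tau=-\ln(1-b)-\ln(1-b'),\qquad c(\tau)=(\cos\nu_1\tau,\dots,\cos\nu_p\tau),\qquad Q=I-nn^T .
\]
For $p\ge3$, set
\[
R=I-2mm^T,\qquad m=\frac{Qc(\tau)}{\|Qc(\tau)\|},
\]
and for $p=2$ set $R=\operatorname{sign}(\cos\tau)I$.
In the exceptional cases $Qc(\tau)=0$ for $p\geq3$, and $\cos\tau=0$ for $p=2$, take $R=I$.
At all states that are neither uphill nor downhill, take $F_x(v)=-v$.
\end{definition}

As in \cite{terenin}, $r'$ is a function of $\theta$ alone and, on each half-space, $\theta'$ is a function of $r$ alone.
The target enters only through $n$.
One evaluation costs $\mathcal O(p)$ operations, plus one call each to $G$ and $G^{-1}$.

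The two maps of the square in \eqref{eq:F} are mutually inverse, $\tau$ is symmetric in $b$ and $b'$, and $R^2=I$.
Hence $F=F^{-1}$.
Both maps preserve area, and for fixed $(a,b)$ the map $R$ is an isometry of $n^\perp$, so Lemma~\ref{lem:inv} applies.

For the rest of this section, $F$ is the quarter-turn swap, and we assume that
\begin{equation}\label{eq:A}
U\in C^2(\R^p),\qquad \int e^{-U(x)}\dif x<\infty,\qquad \mathcal H^{p-1}(\{x:\nabla U(x)=0\})=0, \tag{A}
\end{equation}
where $\mathcal H^{p-1}$ is Hausdorff measure.
Let $D_+$ and $D_-$ be the open sets of non-exceptional uphill and downhill states, and let $D=D_+\cup D_-$.
Then $F$ is a $C^1$ diffeomorphism of $D$ which exchanges $D_+$ and $D_-$.
For fixed $n$, the exceptional values of $\tau$ are the zeros of a nonzero analytic function, so the complement of $D$ is null.

The proof of convergence takes place near the points where a flight changes from downhill to uphill.
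Call $(x,v)$ a \emph{turning state} if
\[
\nabla U(x)\ne0,\qquad v\cdot\nabla U(x)=0,\qquad v\cdot\nabla^2U(x)\,v>0 .
\]
Let $\ell(x,v)$ be the oriented line through $x$ in the direction of $v$, and let $L$ be the set of lines of turning states.

\begin{lemma}\label{lem:lines}
The set $L$ is open and contains almost every oriented line.
\end{lemma}

\begin{proof}
A zero of $t\mapsto v\cdot\nabla U(x+tv)$ with positive derivative persists under small perturbations, so $L$ is open.

By Fubini's theorem, $e^{-U}$ is integrable along almost every line.
Along such a line $U$ is unbounded above in both directions, so it has a local minimum.
By \eqref{eq:A}, the critical set projects to a null set in every hyperplane, so almost every line avoids it.
It remains to exclude a vanishing second derivative at the minimum.

The pairs $(x,u)$ with $\|u\|=1$, $\nabla U(x)\ne0$, and $u\cdot\nabla U(x)=0$ form a $C^1$ manifold $\Gamma$ of dimension $2p-2$.
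This is also the dimension of the space of lines.
The restriction of $\ell$ to $\Gamma$ is critical exactly where $(u,0)$ is tangent to $\Gamma$, that is, where $u\cdot\nabla^2U(x)u=0$.
By Sard's theorem for $C^1$ maps between manifolds of equal dimension, the corresponding lines form a null set.
\end{proof}

We next measure the effect of moving a single switch.
For a state $z$, let
\[
T(z)=\{t>0:\varphi_tz\in D_+\}\cup\{t<0:\varphi_tz\in D_-\}.
\]
These are times at which the next switch can occur, or the previous one can have occurred.
For $t\in T(z)$, define
\[
\Psi_t(z)=\frac{\dif}{\dif s}\Big|_{s=0}\varphi_{-t}F\varphi_sF\varphi_t z .
\]
This is the field $\Phi$ on the other side of that switch, transported to $z$.

\begin{lemma}\label{lem:span}
Let $z$ be a turning state with coordinates $(x,a,\theta=\pi/2,\omega)$.
Define $\theta_+\in(\pi/2,\pi)$ and $\theta_-\in(0,\pi/2)$ by $\sin^{p-1}\theta_+=1-a$ and $\sin^{p-1}\theta_-=a$.
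\begin{enumerate}
\item[(i)] For either sign and any unit vector $\omega'\perp n$, there are times $t_i\to0$ of that sign in $T(z)$ such that the direction of motion of $F\varphi_{t_i}z$ converges to $\cos\theta_\pm\,n+\sin\theta_\pm\,\omega'$.
\item[(ii)] The vectors $(\Phi(z),1)$ and $(\Psi_t(z),1)$, $t\in T(z)$, span $\R^{2p+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For small $t\neq0$, the state $\varphi_tz$ is uphill if $t>0$ and downhill if $t<0$.
Since $a$ is constant along the line, $F\varphi_tz$ has angle $\theta_+$ or $\theta_-$ respectively.
As $t\to0$ from either side, $b\to1$, so $\tau$ tends continuously to infinity and takes every large value.
If $p=2$, we can therefore choose $t_i$ with $\cos\tau=1$ throughout, or with $\cos\tau=-1$ throughout, which proves (i).

Let $p\ge3$.
The $\nu_j$ are linearly independent over $\mathbb Q$.
By Kronecker's theorem, for any $\beta\in\R^p$ we can choose $t_i$ so that $\nu_j\tau\to\beta_j$ modulo $2\pi$ for every $j$.
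Then $c$ and its derivative satisfy
\begin{equation}\label{eq:beta}
c(\tau)\to(\cos\beta_j)_j,\qquad \dot c(\tau)\to(-\nu_j\sin\beta_j)_j .
\end{equation}
The limit of $c$ is an arbitrary point of $[-1,1]^p$, so it can have any direction.
Consequently the limits of
\[
m=\frac{Qc}{\|Qc\|}\qquad\text{and}\qquad\mu=\frac{c\cdot n}{\|Qc\|}
\]
can be any unit vector in $n^\perp$ and any real number.
For such a choice $Qc$ has a nonzero limit, so $t_i\in T(z)$ for large $i$.
To obtain (i), take $m$ parallel to $\omega-\omega'$ if $\omega'\ne\omega$, and $m\perp\omega$ otherwise.

\smallskip
(ii) We compute limits of the normalized vectors $\Psi_t(z)$ along the sequences just constructed.
Near $z$, the variables $(x,a,\theta,\omega)$, subject to $\|\omega\|=1$ and $\omega\perp n(x)$, give a $C^1$ parametrization of the states.
We describe tangent vectors by their components $(\delta x,\delta a,\delta\theta,\delta\omega)$.
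Let $S=Q\nabla^2U/\|\nabla U\|$ be the derivative of $n$.
It is continuous, and $\omega\cdot S\omega>0$ at $z$.

Fix a small $t\in T(z)$ of sign $\pm$.
Let $F\varphi_tz$ have speed $r'$ and direction $u'=\cos\theta_\pm\,n+\sin\theta_\pm\,\omega'$.
Move this state along its line at unit rate, keeping its velocity fixed, and let $W_t$ be the resulting tangent vector at its image $\varphi_tz$.
Then
\begin{equation}\label{eq:PsiW}
\Psi_t(z)=r'\,\mathrm D\varphi_{-t}W_t .
\end{equation}
In this variation $\delta x=u'$, $\delta n=Su'$, $\delta u'=0$, and $\delta a'=0$.
Differentiating $\cos\theta'=u'\cdot n$ gives $\delta\theta'=-\omega'\cdot Su'$, and so $\delta b'=-(p-1)b'\cot\theta_\pm\,(\omega'\cdot Su')$.
By \eqref{eq:F}, $b$ is a function of $a'$, while $a=1-b'$ for $t>0$ and $a=b'$ for $t<0$.
Thus $W_t$ has components
\begin{equation}\label{eq:W}
\delta x=u',\qquad \delta\theta=0,\qquad \delta a=\kappa_\pm\cot\theta_\pm\,(\omega'\cdot Su'),
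\end{equation}
where $\kappa_+=(p-1)(1-a)$ and $\kappa_-=-(p-1)a$.
For $p=2$ these determine $W_t$.
For $p\ge3$, differentiating $\omega=R\omega'$ and the definition of $m$ gives
\begin{equation}\label{eq:domega}
\begin{aligned}
\delta\omega&=R\,\delta\omega'-2(m\cdot\omega')\,\delta m-2(\delta m\cdot\omega')\,m,\\
\delta m&=(Q-mm^T)\Big(\frac{\dot c\;\delta\tau}{\|Qc\|}-\mu\,Su'\Big)-(m\cdot Su')\,n .
\end{aligned}
\end{equation}
Here $\delta\tau=\delta b'/(1-b')$, because $\delta b=0$, and $\delta\omega'$ is found by differentiating $\omega'=(u'-\cos\theta'\,n)/\sin\theta'$.
Both are continuous functions of $(n,S,\omega')$ once $\theta_\pm$ is fixed.
Hence $W_{t_i}$ converges along each of the sequences in (i).

Let $V$ be the span in the statement.
It is a closed set, and $\mathrm D\varphi_{-t_i}\to I$.
Along a negative sequence $a'=1-b\to0$, so $r'\to0$, and \eqref{eq:PsiW} shows that $(0,1)\in V$.
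Therefore $V=V_0\times\R$, where $V_0\subseteq\R^{2p}$ contains $\Phi(z)$ and all the limits of $W_{t_i}$.
We show that $V_0=\R^{2p}$.

First let $p\ge3$.
Replacing $\beta$ by $-\beta$ in \eqref{eq:beta} keeps the limit of $c$ and negates that of $\dot c$.
Averaging the two limits of $W_{t_i}$, we find that $V_0$ contains the vector given by \eqref{eq:W} and \eqref{eq:domega} with the $\dot c$ term deleted.
This holds for either sign, every unit $m\perp n$, and every $\mu\in\R$.
Take $m\perp\omega$, so that $\omega'=\omega$, and subtract the vector with $\mu=0$ from the one with $\mu=1$.
The difference has $\delta x=0$, $\delta a=\delta\theta=0$, and
\[
\delta\omega=2(\omega\cdot Su')\,m=2\sin\theta_\pm\,(\cot\theta_\pm\;\omega\cdot Sn+\omega\cdot S\omega)\,m .
\]
Since $\cot\theta_+\ne\cot\theta_-$ and $\omega\cdot S\omega\ne0$, this is nonzero for at least one sign.
As $m$ is any unit vector orthogonal to $n$ and $\omega$, the space $V_0$ contains every tangent vector with $\delta x=0$ and $\delta a=\delta\theta=0$.
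For $p=2$ that statement is trivial.
We may thus ignore $\delta\omega$ from now on.

Average \eqref{eq:W} over $\omega'=\omega$ and $\omega'=-\omega$, and divide by $\cos\theta_\pm$.
This shows that $V_0$ contains both vectors
\[
(\delta x,\delta a,\delta\theta)=(n,\;\kappa_\pm\,\omega\cdot S\omega,\;0).
\]
Since $\kappa_+-\kappa_-=p-1\ne0$, it contains $(0,1,0)$ and $(n,0,0)$.
By \eqref{eq:W} it then contains $(\omega',0,0)$ for every unit $\omega'\perp n$, and so the whole hyperplane $\delta\theta=0$.
Finally, $\Phi(z)$ has $\delta\theta=-r\,\omega\cdot S\omega\ne0$.
\end{proof}

A \emph{path} from $z$ is a finite sequence $s=(s_0,\dots,s_k)$ of nonnegative durations such that, in the expression
\[
\mathcal E(z,s)=\varphi_{s_k}F\varphi_{s_{k-1}}\cdots F\varphi_{s_0}z
\]
for its endpoint, each $F$ is applied to a state of $D_+$.
This condition is stable under small changes of $z$ and $s$.
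The map $\mathcal E$ is $C^1$, and it is a local diffeomorphism in $z$.
Call a set \emph{forward closed} if every path that starts in it ends in it.
The local step of the next proof uses conjugated flows, as in Sussmann's orbit theorem \cite{sussmann}.

\begin{lemma}\label{lem:01}
If a Borel set $A$ is forward closed, then $A$ or its complement is null.
\end{lemma}

\begin{proof}
Let $f$ be the indicator of $A$.
By Lemma~\ref{lem:inv}, the stationary process switches only from $D_+$, so $f(z_t)\ge f(z_0)$ almost surely.
Both sides have the same law, so they are almost surely equal.
From every state, the probability of no switch by time $t$ is positive.
Hence $f\circ\varphi_t=f$ almost everywhere for each $t\ge0$, and so for each real $t$.
The event of exactly one switch gives $f(\varphi_{t-s}F\varphi_sz)=f(z)$ for almost every $(z,s)$ with $0<s<t$ and $\varphi_sz\in D_+$.
Fixing a typical $s$, we get $f\circ F=f$ almost everywhere on $D_+$, and so on $D$.

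We claim that $f$ is almost everywhere constant near each turning state $z$.
By Lemma~\ref{lem:span}(ii), some $2p$ of the vectors $\Phi(z)$ and $\Psi_t(z)$ form a basis of $\R^{2p}$.
Compose the corresponding maps $\varphi_{s_j}$ or $\varphi_{-t}F\varphi_{s_j}F\varphi_t$, $j=1,\dots,2p$.
This gives a $C^1$ map $H(s,w)$, defined near $(0,z)$, with $H(0,w)=w$ and $\partial_sH(0,z)$ invertible.
By Fubini's theorem, $f(H(s,w))=f(w)$ for almost every $(s,w)$.
The map $(s,w)\mapsto(H(s,w),w)$ is a diffeomorphism from a neighborhood of $(0,z)$ onto a neighborhood of $(z,z)$.
So $f(w')=f(w)$ for almost every pair of states near $z$, which is the claim.

By flow invariance, $f$ is almost everywhere constant near every state whose line is in $L$, whatever its speed.
The states on a given oriented line form a connected set, so this constant depends only on the line.
We obtain a locally constant function $\chi$ on $L$ with $f(w)=\chi(\ell(w))$ for almost every $w$, by Lemma~\ref{lem:lines}.
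Moreover,
\begin{equation}\label{eq:chi}
\chi(\ell(Fw))=\chi(\ell(w))\qquad\text{whenever $w\in D$ and both lines are in $L$.}
\end{equation}
It remains to show that $\chi$ is constant.

Let $(x,\omega)$ be a turning state with $\|\omega\|=1$.
Call a unit vector $u$ \emph{admissible} at $x$ if it is neither parallel nor orthogonal to $n(x)$, and $\ell(x,u)\in L$.
Such vectors exist because $L$ is open.
Given one, choose a sign and a value $a\in(0,1)$ so that the angle between $u$ and $n$ is $\theta_\pm$.
Lemma~\ref{lem:span}(i), applied to $z=(x,G^{-1}(a)\omega)$, gives states $w_i\in D$ on the line $\ell(x,\omega)$ with $\ell(Fw_i)\to\ell(x,u)$.
By \eqref{eq:chi} and local constancy, $\chi(\ell(x,\omega))=\chi(\ell(x,u))$.
Thus $\chi$ takes a single value $\bar\chi(x)$ on all lines that turn at $x$ or have an admissible direction at $x$.

The set $\Omega$ of positions of turning states is open, and $\bar\chi$ is locally constant on it.
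Indeed, for $y$ near $x$, the projection of $\omega$ onto $n(y)^\perp$ gives a turning state near $(x,\omega)$.
By Lemma~\ref{lem:lines}, for almost every $(x,y)\in\Omega^2$ the direction of $y-x$ is admissible at both points, and then $\bar\chi(x)=\bar\chi(y)$.
Hence $\bar\chi$ is constant.
Every line in $L$ turns at a point of $\Omega$, so $\chi$ is constant.
\end{proof}

To obtain convergence in total variation, we need the switching times to produce a density.
Define the \emph{rank} of a path to be the rank of the derivative of $s\mapsto(\mathcal E(z,s),s_0+\dots+s_k)$.
Lemma~\ref{lem:span}(ii) does not directly give a path of full rank, because its vectors come from different pasts and different futures of one state.
We bridge this gap by combining Lemma~\ref{lem:01} with a maximal-rank argument in the manner of Krener \cite{krener}.

\begin{lemma}\label{lem:rank}
Some path has rank $2p+1$.
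\end{lemma}

\begin{proof}
Given a state on a path, transport $\Phi$ from each flight to that state, using the derivatives of the intervening maps or their inverses.
Append a last coordinate $1$ to each vector, and call the resulting span the \emph{span of the path} at that state.
At the endpoint these vectors are the columns of the derivative above, so the span at any state has dimension equal to the rank.
Since $\varphi_t$ preserves $\Phi$, joining two paths at a common state adds their spans there.

Let $d$ be the largest rank of any path.
Let $A_0$ and $A_1$ be the sets of starting states and of endpoints of paths of rank $d$.
Both are nonempty and open, since rank is lower semicontinuous and $\mathcal E(\cdot,s)$ is a local diffeomorphism.
Both $A_1$ and the complement of $A_0$ are forward closed.
By Lemma~\ref{lem:01}, almost every state lies in $A_0\cap A_1$.

By Lemma~\ref{lem:lines} and Fubini's theorem, there are a line in $L$ and a speed for which almost every point of the line gives a state in $A_0\cap A_1$.
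Since $A_1$ is preserved by flowing forward and $A_0$ by flowing backward, every point of the line does.
In particular, some turning state $z$ lies in $A_0\cap A_1$.

Let $V^+$ be the span at $z$ of a rank $d$ path starting at $z$, and let $V^-$ be that of a rank $d$ path ending at $z$.
Joining paths at $z$ cannot give a rank above $d$.
So the span of every path starting at $z$ lies in $V^-$, and the span of every path ending at $z$ lies in $V^+\subseteq V^-$.
For $t\in T(z)$, the vector $(\Psi_t(z),1)$ lies in the span of a path with one switch, which starts at $z$ if $t>0$ and ends at $z$ if $t<0$.
Hence $V^-$ contains all the vectors of Lemma~\ref{lem:span}(ii), and $d=2p+1$.
\end{proof}

We can now prove the main result.
The passage from full rank to a density follows Bakhtin and Hurth \cite{bakhtin} and Bena\"im et al.\ \cite{benaim}.

\begin{theorem}\label{thm:main}
Let $p\ge2$, and let $\pi(x)\propto e^{-U(x)}$ be a probability density on $\R^p$.
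For every $U\in C^1$, the process of Definition~\ref{def:plmp} with the quarter-turn swap as its transition function is $\pi$-invariant.
If $U\in C^2$ and the critical set of $U$ has zero $(p-1)$-dimensional Hausdorff measure, then, with no refreshment,
\[
\lim_{t\to\infty}\|P_t(z,\cdot)-\pi\|_{\TV}=0\qquad\text{for almost every } z\in\R^{2p}.
\]
Under the same conditions, from any absolutely continuous initial distribution, the law of $z_t$ converges to $\pi$ in total variation, and $t^{-1}\int_0^tf(z_s)\dif s\to\int f\dif\pi$ almost surely for each $f\in L^1(\pi)$.
\end{theorem}

\begin{proof}
Invariance was shown after Definition~\ref{def:F}.
Assume \eqref{eq:A}, and take a path $(s_0,\dots,s_k)$ of rank $2p+1$.
Its intermediate durations are positive because switches lead to downhill states.
By extending its first and last flights, we may assume that all its durations are positive.
Full rank means that, for fixed total duration $t$, the map
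\[
(s_0,\dots,s_{k-1})\mapsto\mathcal E\big(z,(s_0,\dots,s_{k-1},t-s_0-\dots-s_{k-1})\big)
\]
is a submersion at this path.
By the implicit function theorem, there are nonempty open sets $B,C\subset\R^{2p}$ and an open interval $J\subset(0,\infty)$ with the following property.
For all $z\in C$ and $t\in J$, each point of $B$ is the image of a path with positive durations at which this map is a submersion.
On the event of exactly $k$ switches by time $t$, the durations $(s_0,\dots,s_{k-1})$ have a density which is positive at every such path.
Writing $\eta$ for Lebesgue measure restricted to $B$, we conclude that
\begin{equation}\label{eq:ac}
\eta\ll P_t(z,\cdot)\qquad\text{for all } z\in C,\ t\in J .
\end{equation}

Let $A$ be the set of states from which some path ends in $C$.
It is open and nonempty, and its complement is forward closed, so $\pi(A)=1$ by Lemma~\ref{lem:01}.
For $z\in A$, perturb such a path so that its durations are positive, and let $t_z$ be their sum.
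Then $P_{t_z}(w,C)>0$ for all $w$ in a neighborhood of $z$.
Fix $z^*\in A\cap B$.
Repeated use of \eqref{eq:ac} and the Markov property gives, for $z\in A$ and every integer $j\ge0$,
\[
\eta\ll P_t(z,\cdot)\qquad\text{for all } t\in t_z+j\,t_{z^*}+(j+1)J .
\]
The lengths of these intervals grow with $j$, while consecutive left endpoints are a fixed distance apart.
So they cover all sufficiently large $t$.

The set of $z\in A$ with $P_j(z,A)=1$ for all integers $j\ge1$ has full measure and is absorbing for $P_1$.
On it, the chain with kernel $P_1$ is $\eta$-irreducible and aperiodic by the previous paragraph.
An irreducible aperiodic chain on a countably generated space with stationary distribution $\pi$ converges to $\pi$ in total variation from $\pi$-almost every state \cite[Theorem~4]{roberts}.
Since $\|P_t(z,\cdot)-\pi\|_{\TV}$ is nonincreasing in $t$, the limit holds along real times.
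Dominated convergence extends it to absolutely continuous initial distributions.
It also shows that the stationary process is mixing, so Birkhoff's theorem gives the last claim.
\end{proof}

By Proposition~\ref{prop:obstruct}(iii), the convergence statement becomes false if $C^2$ is replaced by $C^{1,\alpha}$ with $\alpha<1$.
No other transition function that depends on the position only through the gradient can repair this.

\section{Example: Independent Gaussian Target}\label{sec:gauss}

Terenin and Thorngren \cite{terenin} point to slow motion across the contours of the target as the main difficulty in high dimension.
We now compute the speed of this motion for $U(x)=\|x\|^2/2$.
In this section, $\pi$ denotes only the number.

Shiba and Kamatani \cite[Theorem~3.7]{shiba} consider the stationary unit-speed forward event-chain process, which redraws the velocity component along the gradient at each switch.
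They prove that $(\|x_{pt}\|^2-p)/\sqrt p$ converges in law, as $p\to\infty$, to the stationary solution of
\begin{equation}\label{eq:OU}
\dif Y_t=-\frac{\sigma^2}{4}Y_t\dif t+\sigma\dif B_t
\end{equation}
with $\sigma^2=\sqrt{32/\pi}$, where $B$ is a standard Brownian motion.
One unit of $t$ costs asymptotically $p/\sqrt{2\pi}$ switches.
Our speeds are close to $\sqrt p$, so the matching time scale is $\sqrt p\,t$.

\begin{theorem}\label{thm:ou}
For the stationary quarter-turn process with standard Gaussian target, $(\|x_{\sqrt p\,t}\|^2-p)/\sqrt p$ converges in law, uniformly on compact time intervals, to the stationary solution of \eqref{eq:OU} with
\[
\sigma^2=\frac{\pi^2}{6}\sqrt{\frac{32}{\pi}} .
\]
The number of switches up to time $\sqrt p\,t$, divided by $p$, converges in probability to $t/\sqrt{2\pi}$.
\end{theorem}

\begin{proof}
Put $q=p-1$ and number the flights $k=0,1,\dots$.
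Let $h_k$ be the distance from the origin to the line of flight $k$.
At the end of that flight, write $\|x\|^2=h_k^2+2E_k$, and let $(a_k,b_k)$ be the coordinates of the velocity.
For $k\ge1$ the flight starts downhill, and its integrated switching rate is $E_k$.
So $E_k$ is a unit exponential variable independent of the earlier flights.
Also $E_0$ is a unit exponential plus $\max\{0,\xi\}^2/2$, where $\xi=x_0\cdot v_0/\|v_0\|$ is standard Gaussian.

Since $\sin\theta=h/\|x\|$, equation \eqref{eq:F} gives
\[
b_k=(1+2E_k/h_k^2)^{-q/2},\qquad a_{k+1}=b_k,\qquad h_{k+1}^q=h_k^q\,(1-a_k)/b_k .
\]
Define $\varepsilon_k=\ln(h_k^2/q)$ and $y_k=[q\varepsilon_k+2\ln(1-a_k)]/\sqrt p$.
With $\hat E_k=-\ln b_k$ and $\Lambda(u)=\ln(e^u-1)$, we obtain the exact recursion
\begin{equation}\label{eq:rec}
y_{k+1}-y_k=\frac2{\sqrt p}\ln\frac{1-b_k}{b_k}=\frac2{\sqrt p}\,\Lambda(\hat E_k).
\end{equation}
Initially $h_0^2$ is $\chi^2_q$ and $a_0$ is asymptotically uniform, so $y_0$ converges in law to $\mathrm N(0,2)$.

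Fix an integer $M\ge1$, and let $K$ be the first $k$ with $|\varepsilon_k|>p^{-2/5}$.
With probability tending to one, $p^{-2}\le E_k\le2\ln p$ for all $k\le Mp$, and $p^{-3}\le a_0\le1-p^{-3}$.
The pathwise estimates below hold on this event, uniformly in $k\le Mp$, for large $p$.
For $k<K$,
\begin{equation}\label{eq:Ehat}
\ln\hat E_k=\ln E_k-\varepsilon_k+\mathcal O(p^{-1}\ln p).
\end{equation}
Consequently, for $k\le K$,
\begin{equation}\label{eq:ak}
p^{-3}\le a_k\le1-p^{-3},\qquad \varepsilon_k=\frac{\sqrt p}{q}\,y_k+\mathcal O(p^{-1}\ln p).
\end{equation}
The derivative of $\Lambda(u)$ with respect to $\ln u$ is $u/(1-e^{-u})\le1+u$, and the second derivative is $\mathcal O(u)$.
So for $k<K$,
\[
\Lambda(\hat E_k)=\Lambda(E_k)-\varepsilon_k\Xi_k+\mathcal O(p^{-3/4}),\qquad \Xi_k=\frac{E_k}{1-e^{-E_k}} .
\]
For $k\ge1$, the variable $\Lambda(E_k)$ is standard logistic, with mean $0$ and variance $\pi^2/3$, and
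\[
\mathbb E\,\Xi_k=\int_0^\infty\frac{u}{e^u-1}\dif u=\frac{\pi^2}6 .
\]
The martingale $\sum_{1\le j<k\wedge K}\varepsilon_j(\Xi_j-\pi^2/6)$ has variance $\mathcal O(p^{1/5})$ at $k=Mp$.
By Doob's inequality, its largest absolute value up to then is $o_{\mathbb P}(\sqrt p)$.
Summing \eqref{eq:rec} and using \eqref{eq:ak}, we find that, uniformly in $k\le K\wedge Mp$,
\[
y_k=y_0-\frac{\pi^2}{3q}\sum_{j<k}y_j+\frac2{\sqrt p}\sum_{1\le j<k}\Lambda(E_j)+o_{\mathbb P}(1).
\]
Gronwall's inequality gives $\max_{k\le K\wedge Mp}|y_k|=\mathcal O_{\mathbb P}(1)$.
By \eqref{eq:ak}, $\max_{k\le K\wedge Mp}|\varepsilon_k|=\mathcal O_{\mathbb P}(p^{-1/2})$, so $K>Mp$ with probability tending to one.
Donsker's theorem and Gronwall's inequality now show that $(y_{\lfloor ps\rfloor})_{s\le M}$ converges in law to the stationary solution of
\begin{equation}\label{eq:OUs}
\dif y=-\frac{\pi^2}3\,y\dif s+\frac{2\pi}{\sqrt3}\dif B_s .
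\end{equation}

It remains to convert switches into time.
For $k\ge1$, the uphill part of flight $k$ has length $\sqrt{2E_k}$.
The squared length of its downhill part is
\[
h_k^2\big[(1-a_{k-1})^{-2/q}-1\big]=-2\ln(1-a_{k-1})+o(1)=\mathcal O(\ln p).
\]
For $k\ge2$ we have $a_{k-1}=e^{-\hat E_{k-2}}$, and $\ln(1-e^{-u})$ is a $1$-Lipschitz function of $\ln u$.
By \eqref{eq:Ehat}, the length of flight $k$ is therefore
\[
\sqrt{2E_k}+\sqrt{-2\ln(1-e^{-E_{k-2}})}+o(1).
\]
For $k\ge3$, both square roots are Rayleigh variables, with mean $\sqrt{\pi/2}$.
By \eqref{eq:ak} and Gaussian concentration, all speeds are $\sqrt p+\mathcal O(\sqrt{\ln p})$.
The law of large numbers then places switch number $\lfloor ps\rfloor$ at time $\sqrt p\,(\sqrt{2\pi}\,s+o_{\mathbb P}(1))$, uniformly in $s\le M$.
This gives the claimed number of switches.

During flight $k$ we have $\|x\|^2=h_k^2+\mathcal O_{\mathbb P}(\ln p)$, uniformly in $k\le Mp$, so $(\|x\|^2-p)/\sqrt p=y_k+o_{\mathbb P}(1)$.
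Since $M$ is arbitrary, the limit is \eqref{eq:OUs} with $s=t/\sqrt{2\pi}$.
This is \eqref{eq:OU} with $\sigma^2=4\pi^2/(3\sqrt{2\pi})$, which is the stated value.
\end{proof}

The proof shows where the factor $\pi^2/6\approx1.64$ comes from.
The speed stores the height $E$ of each climb, and two flights later the process descends by approximately the antithetic amount $-\ln(1-e^{-E})$.
The difference between the two has variance $\pi^2/3$, whereas an independently drawn descent gives variance $2$.

\section{Example: Bayesian Logistic Regression}\label{sec:logit}

On large data sets, PDMPs are run with subsampled gradients \cite{zigzag,terenin}.
This amounts to writing $U=U_1+\dots+U_N$ and giving each term its own clock.
Our proof covers this setting as soon as a single term is well behaved.

\begin{proposition}\label{prop:sub}
Let $\pi(x)\propto e^{-U(x)}$ be a probability density with $U=U_1+\dots+U_N$, where each $U_i$ is $C^1$ and $U_1$ satisfies \eqref{eq:A}.
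Consider the process with flow $\varphi_t$ which, for each $i$, applies the quarter-turn swap built from $\nabla U_i$ at rate $\lambda_i=\max\{0,v\cdot\nabla U_i\}$.
Then all conclusions of Theorem~\ref{thm:main} hold for this process.
\end{proposition}

\begin{proof}
The $i$th swap carries $\lambda_i\pi$ to $\lambda_i^-\pi$, and $\sum_i(\lambda_i-\lambda_i^-)=v\cdot\nabla U$.
So the proof of Lemma~\ref{lem:inv} applies with $\lambda=\sum_i\lambda_i$.
Lemmas~\ref{lem:01} and~\ref{lem:rank} are statements about paths and Lebesgue null sets, and they hold for the paths defined by $U_1$.
The durations of these paths still have positive density under the new process, on the event that the other clocks do not ring.
The proof of Theorem~\ref{thm:main} uses nothing else.
\end{proof}

Consider logistic regression with coefficients $x\in\R^p$, prior $\mathrm N_p(0,\varsigma^2I)$, and negative log likelihood terms $l_1,\dots,l_N$, which are smooth and convex.
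With the control variate of \cite{zigzag} centered at $\hat x$, the terms are
\[
U_i(x)=\frac{\|x\|^2}{2N\varsigma^2}+l_i(x)-x\cdot\Big[\nabla l_i(\hat x)-\frac1N\sum_{j=1}^N\nabla l_j(\hat x)\Big].
\]
Each $U_i$ is smooth and strongly convex, and so is their sum, so all of them satisfy \eqref{eq:A}.
Hence, for every data set and every $\hat x$, both the full-gradient process and the subsampled process converge to the posterior from almost every state, without refreshment.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} shows that the randomness in the switching times of a Piecewise Linear Markov Process is enough for convergence.
Theorem~\ref{thm:ou} shows that removing all other randomness need not slow the process down.
The exchange of speed and angle introduced in \cite{terenin} is used in both proofs, although by Proposition~\ref{prop:obstruct} changing the magnitude of the velocity does not suffice on its own.

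The results have three limitations.
First, convergence is proved from almost every state rather than from every state, and it comes with no rate.
Our argument relies on nearly tangential switches, which are rare, so a useful rate will probably need a different approach.
Second, we do not know whether the condition on the critical set is necessary.
Proposition~\ref{prop:sub} removes it at the price of a second clock, by taking $U_1(x)=\|x\|^2$ and $U_2=U-U_1$.
Third, Theorem~\ref{thm:ou} concerns only the log density of a standard Gaussian, and the comparison is with the version of the forward event-chain method analyzed in \cite{shiba}.
It would be useful to know how the quarter-turn swap performs for other observables and for anisotropic targets.

\end{document}
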